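# Optimal Circular Clustering by a Single Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Circular clustering divides $N$ points on a circle into $K$ clusters with the least within-cluster sum of squared distances. Debnath and Song showed that their fast optimal circular clustering (FOCC) algorithm does this in $\mathcal{O}(KN\log^2 N)$ worst-case time. We give a short, self-contained proof for all $N\ge 2$ and $1\le K\le N$, assuming exact arithmetic at unit cost and correcting an index offset in their pseudocode. Repeated points and tied optima are allowed. Earlier arguments use one algorithm to search the starting points on the circle and a second, with its own proof, to fill the rows of a dynamic program. We observe that the two tasks are the same, because deleting the last cluster from two optimal clusterings that bracket the first task leaves two that bracket the second. One six-line recursion therefore does both. One induction proves it correct, and one count bounds its runtime.

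**Index Terms**—Circular Clustering, Framed Clustering, Divide-and-Conquer, Monge Inequality.

## 1 Introduction

Positions on a bacterial or mitochondrial genome lie on a circle, as do angles and times of day. Such data have no first point. Cutting the circle before one of its $N$ points gives a linear data set called a *frame*, and a best circular clustering is found among the best clusterings of the $N$ frames. Solving the frames separately takes at least quadratic time.

Debnath and Song [1] reduced the time to $\mathcal{O}(KN\log^2 N)$. Their FOCC algorithm bisects the list of frames, and confines the cluster borders of each frame to a *bracket* given by two solved frames. Inside the bracket it runs a dynamic program, whose rows are filled by another bisection. Their proof takes the monotonicity and the cost of a row from earlier work [2]. It passes from rows to frames through an induction over clusters, a reflection, an intermediate frame, and an induction over frames.

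We instead study a single function. Let $B_k(s,e)$ be the rightmost optimal division of the points with indices $s,\dots,e-1$ into $k$ consecutive clusters. The frames ask for $B_K$ along the list $(f,f+N)$, $f=0,1,\dots$. A row of the dynamic program asks for $B_k$ along the list $(s,i)$, with $s$ fixed and $i$ increasing. In both lists neither coordinate decreases, and $B_k$ is monotone along every such list. Moreover, a value of $B_k$ without its last cluster is a value of $B_{k-1}$. A procedure that evaluates $B_k$ along a list can thus obtain the row it needs by calling itself on a shortened bracket.

This paper contributes:

- A form of FOCC in which one recursion replaces its five supporting algorithms.
- A proof of its optimality and of the $\mathcal{O}(KN\log^2 N)$ bound, under exact unit-cost arithmetic, that assumes no result on linear clustering or matrix searching.

Section 2 credits earlier work. Section 3 contains the algorithm and the whole proof. Section 4 compares it with other proofs, Section 5 discusses its scope, and Section 6 concludes.

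## 2 Related Work

On a line, the cost of a cluster satisfies the Monge inequality. Wu [3] combined this fact with the SMAWK matrix search [4] to cluster sorted data in $\mathcal{O}(KN)$ time. Grønlund et al. [5] review that method and the slower bisection of rows. Chi and Lian [6] recently obtained $\mathcal{O}(N\log N)$ time for every $K$.

Bisecting the starting points of a cyclic problem between noncrossing optimal paths is also classical. Fuchs, Kedem, and Uselton [7] used it for surface reconstruction, and Boyce et al. [8] for extremal inscribed polygons. It was combined with matrix searching in [4] and extended to multidimensional Monge arrays by Aggarwal and Park [9]. Together with the linear results, these works give a second proof that circular clustering takes $\mathcal{O}(KN\log^2N)$ time, and they give better bounds when SMAWK is used. We call this the *matrix route*. We have not seen it written out for circular clustering, but we regard it as known and as the simplest earlier argument.

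Our Lemma 1 is known, and we reprove it for completeness. Its first half uses Welford's update formula [10], a special case of the merging identity used in [6, Section 6.1]. Its second half is the usual uncrossing of two paths, as in [6, Lemma 4.3]. The step from uncrossing to a monotone greatest optimum is Topkis's lattice argument [11]. Our contribution is the reduction of everything after that step to a single recursion.

## 3 Methods

The input consists of $N\ge2$ points on a circle of circumference $L$, not necessarily distinct, and an integer $K$ with $1\le K\le N$. The *circular cost* of a partition into $K$ nonempty clusters is the sum of squared distances from the points to the centers of their clusters. Distance is measured along the shorter arc, and each center is placed optimally on the circle. Arithmetic operations and comparisons are exact and take unit time.

### 3.1 Notation

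Sort the coordinates as $0\le x_0\le\dots\le x_{N-1}<L$, and extend them to all integer indices by $x_{t+N}=x_t+L$.

- For $i<j$, the *block* $[i,j)$ consists of $x_i,\dots,x_{j-1}$. Its mean is $\mu(i,j)$, and its cost is $w(i,j)=\sum_{t=i}^{j-1}(x_t-\mu(i,j))^2$.
- A *$k$-chain* is a vector of integers $b=(b_0<b_1<\dots<b_k)$, where $k\ge1$. Its *ends* are the pair $(b_0,b_k)$, and its cost is $SSQ(b)=\sum_{r=1}^k w(b_{r-1},b_r)$.
- Deleting the last entry of $b$ gives $b^-$. Appending an entry $e$ gives $(b,e)$.
- Chains and pairs are compared coordinatewise. The coordinatewise minimum and maximum are $\wedge$ and $\vee$.
- A $k$-chain is *optimal* if no $k$-chain with the same ends is cheaper. The greatest optimal $k$-chain with ends $(s,e)$ is called *rightmost* and is written $B_k(s,e)$. Theorem 1 shows that it exists.
- A pair $(s,e)$ is *$k$-admissible* if $k\le e-s\le N$.

A *clustering of frame $f$*, for $0\le f<N$, is a $K$-chain with ends $(f,f+N)$. Its cost $SSQ$ is the objective in Eq. (1) of [1].

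### 3.2 The FOCC Algorithm

Algorithm 1 prepares the data and makes one call to Algorithm 2.

**Algorithm 1** FOCC

1. Sort the points, and compute the prefix sums of $x_t$ and $x_t^2$ for $0\le t\le 2N-2$.
2. Let $P$ be the list of pairs $(f,f+N)$ for $f=0,\dots,N-1$.
3. Call Fill$\big(K,\ P,\ (0,1,\dots,K),\ (2N,2N+1,\dots,2N+K),\ \emptyset\big)$.
4. Output the blocks of the first cheapest chain returned, reading indices modulo $N$.

Algorithm 2 evaluates $B_k$ along an increasing list $P$ of pairs, given a lower chain $a$ and an upper chain $c$. The argument $R$ is a row of $(k-1)$-chains with a common start, kept for reuse. Its member ending at $i$ is $R[i]$.

**Algorithm 2** Fill$(k,P,a,c,R)$

1. If $k=1$ or $P$ is empty, return $P$.
2. Split $P$ at its middle pair into $P_<,\ (s,e),\ P_>$.
3. Let $I_s=\{i:\ a_{k-1}\le i\le c_{k-1}\text{ and }(s,i)\text{ is }(k-1)\text{-admissible}\}$.
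4. If $R$ is empty or does not start at $s$, set $R\leftarrow$ Fill$\big(k-1,\ ((s,i))_{i\in I_s},\ a^-,\ c^-,\ \emptyset\big)$.
5. Let $b$ be the cheapest chain $(R[i],e)$ with $i\in I_s$ and $i<e$, taking the largest $i$ in a tie.
6. Return the concatenation of Fill$(k,P_<,a,b,R)$, $\ b$, and Fill$(k,P_>,b,c,R)$.

The prefix sums give $w(i,j)=\sum x_t^2-(\sum x_t)^2/(j-i)$ in constant time, where both sums run over the block. A chain is stored as its last entry, its cost, and a pointer to the rest. Forming $b^-$ or $(b,e)$ therefore takes constant time. The array $R$ is passed by reference.

Unrolled, this is the algorithm of [1], with our $b_r$ equal to their $b^f_{r-1}+1$. The calls with $k=K$ form Framed-Clustering. The work that one of them starts in line 4 is Bracket-Dynamic-Programming, with one Find-Borders for each row. Line 5 is Minimize-SSQ, with the same tie rule, and the pointers replace Backtrack. Like the sentinels of [1], our two initial chains exclude no admissible cell.

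Three details differ from the printed pseudocode.

- We skip cells that lie outside the frame or have fewer points than clusters.
- In the last row we compute only the cell that is used. Filling that whole row adds one pass per frame in the proof of Theorem 3 and changes neither the output nor the bound.
- Our brackets are absolute positions, as in Theorem 1 of [1]. To convert them to columns, Algorithm 3 of [1] should subtract $f$ where it subtracts $f_{\rm prev}$ and $f_{\rm next}$. We treat this as a misprint, since the printed bracket is empty whenever the two neighboring frames share the border in question.

### 3.3 The correctness and optimality of FOCC

**Lemma 1** (Uncrossing)**.** *If $a$ and $b$ are $k$-chains, then so are $a\wedge b$ and $a\vee b$, and*

$$SSQ(a\wedge b)+SSQ(a\vee b)\le SSQ(a)+SSQ(b).\tag{1}$$

*Proof.* The squared distances from the block $[i,t)$ to a point $z$ sum to $w(i,t)+(t-i)(z-\mu(i,t))^2$. Adding $(x_t-z)^2$ and minimizing over $z$ gives

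$$w(i,t+1)-w(i,t)=\frac{t-i}{t-i+1}\,\big(x_t-\mu(i,t)\big)^2 .$$

As $i$ decreases, neither factor decreases, because the mean is at most $x_t$ and can only move left. Summing over $j'\le t<j$ gives

$$w(i',j)-w(i',j')\le w(i,j)-w(i,j')\qquad(i\le i'<j'\le j).\tag{2}$$

The minimum and maximum of two strictly increasing vectors are strictly increasing, so $a\wedge b$ and $a\vee b$ are chains. Compare the $r$th blocks of $a$ and $b$. If neither contains the other, they are also the $r$th blocks of $a\wedge b$ and $a\vee b$, in some order. Otherwise they are $[i,j)\supseteq[i',j')$. They then become $[i,j')$ and $[i',j)$, whose total cost is no larger by (2). Summing over $r$ proves (1). □

**Theorem 1** (Monotone cluster borders)**.** *The chain $B_k(s,e)$ exists whenever $e-s\ge k$. For any two such pairs,*

$$(s,e)\le(s',e')\quad\Longrightarrow\quad B_k(s,e)\le B_k(s',e').\tag{3}$$

*For $k\ge2$,*

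$$B_k(s,e)=\big(B_{k-1}(s,i^*),\,e\big),\tag{4}$$

*where $i^*$ is the largest minimizer of $SSQ(B_{k-1}(s,i))+w(i,e)$ over $s+k-1\le i<e$.*

*Proof.* Let $a$ and $b$ be optimal $k$-chains with ends $(s,e)\le(s',e')$, respectively. Then $a\wedge b$ has the ends of $a$, so it costs at least as much as $a$. Likewise $a\vee b$ has the ends of $b$ and costs at least as much as $b$. By (1), both are optimal.

For equal ends, this shows that the coordinatewise maximum of all the finitely many optimal chains is optimal. Hence $B_k(s,e)$ exists. Taking $a=B_k(s,e)$ and $b=B_k(s',e')$ now gives $a\le a\vee b\le b$, which is (3).

Finally, the optimal $k$-chains with ends $(s,e)$ are exactly those obtained by appending $e$ to an optimal $(k-1)$-chain from $s$ to a minimizer $i$. The greatest of them must use the largest $i$ and the greatest optimal chain ending there. This is (4). □

With $k=K$ and ends $(f,f+N)$, statement (3) is the monotonicity across frames in Theorem 1 of [1]. The proof also covers neighbors that are not rightmost. If $a\le c$ are optimal for an earlier and a later frame, and $b$ is optimal for the current frame, then $(b\vee a)\wedge c$ is optimal for the current frame and lies between $a$ and $c$.

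Call an invocation Fill$(k,P,a,c,R)$ *valid* if both of the following hold.

1. The chains $a$ and $c$ are rightmost $k$-chains, and $P$ is an increasing list of $k$-admissible pairs lying between the ends of $a$ and the ends of $c$.
2. The row $R$ is empty, or for some $s$ it lists $B_{k-1}(s,i)$ for all $i$ in an interval containing $I_s$.

**Lemma 2.** *A valid call makes only valid calls and returns $B_k(p)$ for each pair $p$ in $P$. The chain chosen in its line 5 satisfies $a\le b\le c$.*

*Proof.* We use induction on $(k,|P|)$ in lexicographic order. Line 1 is correct because a pair is the only 1-chain with those ends.

By (4), $a^-$ and $c^-$ are rightmost chains. Their ends enclose each $(s,i)$ with $i\in I_s$, since $a_0\le s\le c_0$ and $a_{k-1}\le i\le c_{k-1}$. The call in line 4 is therefore valid. Whether $R$ is new or inherited, we then have $R[i]=B_{k-1}(s,i)$ for all $i\in I_s$.

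By (3), $a\le B_k(s,e)\le c$, so the index $i^*$ in (4) belongs to $I_s$. Hence line 5 chooses $b=B_k(s,e)$. Both calls in line 6 are valid, because $b$ is rightmost, $P$ is increasing, and the brackets only shrink. □

**Theorem 2.** *For $1\le K\le N$, FOCC returns a clustering of least $SSQ$ over all frames. This clustering has the least circular cost among all partitions into $K$ nonempty clusters.*

*Proof.* Each initial chain in Algorithm 1 is the only $K$-chain with its ends, so it is rightmost. The initial call is thus valid, and Lemma 2 proves the first claim.

The second claim is the reduction of the circle to its frames. The circular cost of a frame clustering is at most its $SSQ$, since wrapping the line around the circle increases no distance. It remains to show that every partition has circular cost at least the $SSQ$ of some frame clustering.

Repeat the centers of the partition along the real line with period $L$. Assign each real number to its nearest center, choosing the larger in a tie. The cells of the at most $K$ centers in $[0,L)$ are intervals that tile some $[u,u+L)$. The indices $t$ with $x_t\in[u,u+L)$ are $N$ consecutive integers, and the cells cut them into at most $K$ blocks. The distance from $x_t$ to its assigned center equals the circular distance from that data point to the nearest center. The blocks therefore cost no more than the partition.

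Splitting a block cannot increase its cost, so we may split until there are exactly $K$ blocks. Shifting all indices by a multiple of $N$ gives the required frame clustering. □

### 3.4 The asymptotic runtime of FOCC

**Theorem 3.** *For $N\ge2$ and $1\le K\le N$, with exact unit-cost arithmetic, FOCC takes $\mathcal{O}(KN\log^2N)$ time in the worst case.*

*Proof.* Everything outside Fill takes $\mathcal{O}(N\log N)$ time. We charge calls with empty $P$ to their parents and ignore them. Any other call takes $\mathcal{O}(|P|+c_{k-1}-a_{k-1})$ time apart from its recursive calls.

A *pass* consists of a call entered with empty $R$ and all its descendants through line 6. Suppose it begins with $n\le N$ pairs and chains $a,c$. Line 6 halves the list, so the pass has at most $1+\log_2N$ levels. Line 6 also splits each width $c_r-a_r$ into the nonnegative parts $b_r-a_r$ and $c_r-b_r$. Consequently,

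$$\text{on each level, the list lengths sum to at most } n\text{ and the }r\text{th widths sum to at most } c_r-a_r.\tag{5}$$

Excluding the further passes that it starts, a pass thus takes $\mathcal{O}\big((n+c_{k-1}-a_{k-1})\log N\big)$ time. For the pass over the frames, this is $\mathcal{O}(N\log N)$.

In every other pass all pairs have the same start $s$, so only its first call can start a new pass. Hence a call in the pass over the frames, with chains $a,c$, leads to just one pass for each $k=K-1,\dots,1$. That pass begins with prefixes of $a$ and $c$ and with at most $c_k-a_k+1$ pairs. Together these passes take time

$$\mathcal{O}\Big(\Big(K+\sum_{r=0}^{K-1}(c_r-a_r)\Big)\log N\Big).\tag{6}$$

The pass over the frames has at most $N$ calls, and its initial widths are $2N$. By (5), its $r$th widths sum to at most $2N(1+\log_2N)$ for each $r$. Summing (6) over its calls gives $\mathcal{O}(KN\log^2N)$. □

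## 4 Results

Theorems 1–3 recover the three theorems of [1], with the pseudocode read as in Section 3.2. The result is a proof, so we report no experiments. Table 1 lists what each argument has to establish.

**Table 1.** Components of the three proofs.

| Component | Debnath and Song [1] | Matrix route [3]–[6], [8], [9] | This paper |
|---|---|---|---|
| Order of optimal borders | A theorem from [2], three further lemmas, and an induction over frames | Monge inequality and uncrossing | Monge inequality and uncrossing |
| Search over frames | A bisection | A bisection | Fill |
| Filling a row | A second bisection, adapted from [2] | A matrix of candidate values, a proof that it is monotone, and a row-minimum algorithm | The same procedure and the same lemma |
| Runtime | Two analyses, one taken from [2] | Two analyses | The count (5), used twice |

The saving over the matrix route is in the last two rows. That route treats the problem inside a bracket as a new, constrained dynamic program, which needs its own algorithm and analysis. Here a shortened bracket is again a bracket of rightmost chains. Every entry computed inside it is therefore an unconstrained optimum $B_k(s,e)$, already governed by (3). No matrix has to be defined, padded, or shown to be monotone. The first and last frames need no separate argument, since the sentinels are themselves rightmost chains.

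## 5 Discussion

The proof identifies the output even when there are ties. For a given sorted order, it is the rightmost optimal clustering of the first optimal frame. This gives a precise form to the reproducibility emphasized in [1].

Theorem 1, Lemma 2, and the analysis of Fill use only inequality (2) and constant-time access to $w$. They therefore solve all frames within the same bound for any block cost with these two properties. Angular and periodic data are covered by taking $L$ to be $2\pi$ or the period.

We claim no improvement in runtime. Matrix searching is asymptotically faster, at the price of the second algorithm that this proof avoids.

## 6 Conclusions

The search over frames and the search along a row both evaluate one monotone function along an increasing list of endpoint pairs. Since rightmost optimal clusterings remain so when their last cluster is deleted, a single recursion performs both searches. The optimality and the $\mathcal{O}(KN\log^2N)$ runtime of FOCC then follow from one uncrossing inequality, one induction, and one count.
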